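# DATA-DEPENDENT COVERS, DELETED LIKELIHOODS, AND STATISTICAL RISK

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We extend the risk bound of Barron, Huang, Li and Luo for penalized likelihood to covers that depend on the data, settling a question they left open. No bound on the densities or their ratios is assumed. If the cover grows as the $k$th power of the number of points from which it is built, an index of resolvability bounds the risk once the $k$ largest factors are deleted from the likelihood. Their theorem is the case $k=0$. In particular, deleting $v$ factors is valid in every family of pseudo-dimension $v$, and in every family given by an algebraic-exponential formula with $v$ parameters. With fewer than $v$ deleted, all non-random real-valued penalties can fail. We also show that their refined rate for the $\ell_1$ penalty holds, with no deletion, for dictionaries that have only empirical $L_2$ covers, such as step sigmoids.

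## 1. INTRODUCTION

A short description of the data can certify that an estimate is accurate. Barron and Cover (1991) and Li (1999) made this precise for countable families of densities. They bounded the risk of penalized likelihood by the index of resolvability, the best sum of Kullback-Leibler approximation error and penalty per observation. Barron, Huang, Li and Luo (2008), abbreviated BHLL below, carried the bound over to uncountable families. Their condition is that the penalty pay for the codelength and the distortion of a representer in a countable cover.

That cover must be fixed before the data are seen. In regression and classification one may instead build it on observed and hypothetical sample points, so that only combinatorial or empirical covering properties matter. In Section 5 of their paper, BHLL leave open whether this can be done for density estimation by penalized likelihood, and they point to step sigmoids as a case their analysis misses.

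There is a real obstruction. A location family with a pole has very small empirical covers, yet its likelihood is unbounded near every observation. We show that the obstruction is confined to a few observations, and we determine how many.

Let $U_1,\dots,U_n$ be independent with density $p_*=p_{f^*}$, which need not belong to the family $\{p_f:f\in\mathcal F\}$. Fix a strictly positive probability density $p_0$. Let $T_k(f)$ be the sum of the $k$ largest of the numbers $\log_+[p_f(U_i)/p_0(U_i)]$. We study minimizers of

$$\log\frac1{p_f(\underline U)}+T_k(f)+pen(f).$$

Thus the $k$ largest factors of the likelihood ratio to $p_0$ are deleted, provided they exceed one.

Section 2 recalls the bound for fixed covers and adapts its basic inequality. Section 3 gives the main theorem, in which $k$ is the degree of growth of a data-dependent cover. Section 4 shows that in a family of dimension $v$, with a counting constant $c$ defined there, no further penalty is needed:

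$$(n-v-1)\,Ed(f^*,\hat f)\le\inf_f\{nD(f^*,f)+ET_v(f)\}+56\,v\log(cn).$$

Here $d$ is the Bhattacharyya divergence and $D$ is the Kullback-Leibler divergence. A weak moment condition makes $ET_v(f)$ of order $v\log n$. We show that the number $v$ of deletions cannot be lowered. Section 5 treats the $\ell_1$ penalty. We first place these results among earlier ones.

1.1. **Fixed covers.** Chatterjee and Barron (2014) verify the BHLL condition in further models. Brinda and Klusowski (2018) allow arbitrary penalties on countable families. Kawakita and Takeuchi (2020) treat random designs through typical sets, with a cover that is still non-random. Grünwald and Mehta (2019) express an exponential risk inequality through a generalized Shtarkov integral, which they control by empirical entropy when the loss is bounded. Bracketing, as in Wong and Shen (1995), Zhang (2006) and Kaji (2026), requires integrable upper brackets, and a location family with a pole has none.

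1.2. **Empirical covers.** Hypothetical samples go back to Vapnik and Chervonenkis (1971), and large ones to Devroye (1982). The arrangement in groups used here is that of Catoni (2007). Huang, Cheang and Barron (2008) use data-dependent covers for penalized least squares. For densities, empirical entropy has been used under envelope or boundedness conditions (van de Geer 2000; Bilodeau, Foster and Roy 2023).

Vapnik-Chervonenkis (VC) conditions alone suffice for certain estimators built from pairwise comparisons or minimum distance (Baraud and Birgé 2018; Compton and Li 2026). Those have the advantage of a Hellinger approximation term. Our concern is the likelihood criterion, for which we keep the Bhattacharyya loss and a leading constant that tends to one.

1.3. **Unbounded likelihoods.** For normal mixtures a familiar remedy is to penalize small variances (Chen, Tan and Zhang 2008). Deleting large factors is also not a new idea. Seo and Kim (2012) use it to select among roots for normal mixtures, and Podgórski and Wallin (2015) leave out one observation in location families with a pole. To our knowledge, a finite-sample bound for general families and the exact number of factors to delete have not been given before.

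## 2. RISK AND RESOLVABILITY FOR FIXED COVERS

Logarithms are natural and densities are finite-valued. Expectations are under $p_*$, and we discard the null event that $p_*$ vanishes at a sample point. Covers and estimators are assumed to be measurable functions of the data. Put

$$s_f=(p_f/p_*)^{1/2},\qquad A_f=Es_f(U),\qquad d(f^*,f)=2\log(1/A_f).$$

The squared Hellinger distance $H^2(f^*,f)=2(1-A_f)$ is at most $d(f^*,f)$. For a function $s\ge0$ with finite positive mean, define the discrepancy

$$\Delta_\infty(s)=2\sum_{i=1}^n\log\frac{Es(U)}{s(U_i)}.$$

In particular $\Delta_\infty(s_f)=\log[p_*(\underline U)/p_f(\underline U)]-n\,d(f^*,f)$. In this notation the main theorem of BHLL reads as follows.

**Theorem 2.1** (BHLL, Theorem 3.1). *Suppose a non-random countable $\tilde{\mathcal F}$, with $\sum e^{-L(\tilde f)}\le1$, satisfies*

$$\inf_{\tilde f}\{\Delta_\infty(s_{\tilde f})+2L(\tilde f)\}\le\Delta_\infty(s_f)+pen(f)\tag{$*$}$$

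*for all $f$ and $\underline U$. Then the minimizer of $\log1/p_f(\underline U)+pen(f)$ has*

$$n\,Ed(f^*,\hat f)\le\inf_f\{nD(f^*,f)+pen(f)\}.$$

To let a cover see the data, we hide each observation in a group. Write $U_{i1}=U_i$, and let $U_{ij}$, $j\ge2$, be further independent draws from $p_*$. They occur only in the analysis. Let $E'$ denote expectation over them with $\underline U$ held fixed.

For an integer $m\ge2$, a *cover of group size $m$* is a countable set $\mathcal S_m$ of positive functions on the points $\{U_{ij}:i\le n,\ j\le m\}$, together with codelengths $L_m(s)$. Both may depend on these $nm$ points in any way that is unchanged by permutations within each group $(U_{i1},\dots,U_{im})$. Set

$$\bar s_i=\frac1m\sum_{j=1}^m s(U_{ij}),\qquad \Delta_m(s)=2\sum_{i=1}^n\log\frac{\bar s_i}{s(U_i)}.$$

A cover of group size $m=\infty$ is a non-random countable set of nonnegative functions of finite positive mean, with non-random codelengths. In either case let

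$$\Gamma_m=E'\inf_{s\in\mathcal S_m}\{\Delta_m(s)+2L_m(s)\}.$$

The next lemma is Li's argument combined with exchangeability. The ratio $s(U_i)/\bar s_i$ is also familiar from contrastive estimation (van den Oord, Li and Vinyals 2018).

**Lemma 2.2.** *Suppose covers of various group sizes satisfy $\sum_m\sum_{s\in\mathcal S_m}e^{-L_m(s)}\le1$. Then there is a function $Z$ of $\underline U$ with $Ee^{Z/2}\le1$, and hence $EZ\le0$, such that $\Gamma_m\ge-Z$ for all these $m$.*

**Proof of Lemma 2.2.** Let $Q_m=\sum_s e^{-L_m(s)}\prod_i s(U_i)/\bar s_i$, where $\bar s_i=Es(U)$ if $m=\infty$.

For finite $m$, exchanging each $U_{i1}$ with some $U_{ij_i}$, $j_i\le m$, preserves the joint distribution, the cover and the averages $\bar s_i$. So $EQ_m$ is unchanged if the numerators are replaced by $s(U_{ij_i})$. Averaging over the $m^n$ choices of $(j_1,\dots,j_n)$ turns each product into one. Hence $EQ_m=E\sum_se^{-L_m(s)}$. For $m=\infty$ the same identity follows from independence.

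Put $Z=2\log\sum_mE'Q_m$, so that $Ee^{Z/2}\le1$. The infimum in $\Gamma_m$ is at least $-2\log Q_m$. Jensen's inequality gives $\Gamma_m\ge-2\log E'Q_m\ge-Z$. ∎

## 3. RISK AND RESOLVABILITY FOR DATA-DEPENDENT COVERS

The ratio $s(U_i)/\bar s_i$ never exceeds $m$, so a group of size $m$ cannot register a likelihood ratio much above $m^2$. Larger groups see more of the likelihood, but they need larger covers. We use all dyadic group sizes at once and balance the two effects separately for each $f$ and each sample.

The balance is expressed by the following quantity. For $y\in\mathbb R^n$ and real $0\le k<n$, let

$$T_k(y)=\max\Big\{\sum_iw_iy_i:\ 0\le w_i\le1,\ \sum_iw_i\le k\Big\}=\min_{\tau\ge0}\Big\{k\tau+\sum_i(y_i-\tau)_+\Big\}.\tag{1}$$

Every sum in the first expression is at most every value in the second. Equality occurs when the weights are placed on the largest positive coordinates and $\tau$ is the positive part of the $(\lfloor k\rfloor+1)$st largest coordinate. The first form shows that $T_k$ is subadditive in $y$ and nondecreasing in $k$.

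For a function $g$, write $T_k(g)$ for the value at $(g(U_1),\dots,g(U_n))$. For members of $\mathcal F$ we keep the abbreviation $T_k(f)=T_k(\log p_f/p_0)$.

We say that $\mathcal F$ has a *data-dependent cover of degree $k_f$ and complexity $C(f)$* if there are covers as in Lemma 2.2 such that, almost surely, every $f$ with $p_f(\underline U)>0$ satisfies

$$\Gamma_m\le2\sum_{i=1}^n\log\Big(\frac{\max\{A_f,1/m\}}{s_f(U_i)}+\frac1m\Big)+C(f)+2k_f\log m.\tag{$\dagger$}$$

Here $0\le k_f<n$, and $C(f)$ may depend on $\underline U$. If $k_f>0$, the condition is required for $m=2,4,8,\dots$. If $k_f=0$, it is required only for $m=\infty$, with $1/m$ and $k_f\log m$ read as zero.

The sum in $(\dagger)$ is at least $\Delta_\infty(s_f)$, with equality at $m=\infty$. So $(*)$ gives a cover of degree zero with $C=pen$. The last term in $(\dagger)$ lets the number of representers grow like $m^{k_f}$.

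Put $\gamma(k)=k\log n+2k\log(2en/k)$, with $\gamma(0)=0$.

**Theorem 3.1.** *Suppose $\mathcal F$ has a data-dependent cover of degree $k_f$ and complexity $C(f)$, and let $pen(f)\ge C(f)+\gamma(k_f)$. If $\hat f$ minimizes*

$$\log\frac1{p_f(\underline U)}+T_{k_f}(f)+pen(f),$$

*then*

$$E\big[(n-k_{\hat f})\,d(f^*,\hat f)\big]\le\inf_{f\in\mathcal F}\big\{nD(f^*,f)+ET_{k_f}(f)+E\,pen(f)\big\}+1.$$

*The final $1$ may be omitted when all the degrees are zero.*

**Proof of Theorem 3.1.** We first show that, almost surely, every $f$ with $p_f(\underline U)>0$ satisfies

$$(n-k)\,d(f^*,f)\le\log\frac{p_*(\underline U)}{p_f(\underline U)}+T_k\Big(\log\frac{p_f}{p_*}\Big)+C(f)+2k\log\frac{2en}k+Z,\tag{2}$$

where $k=k_f$. For $k=0$ this follows at once from $(\dagger)$ and Lemma 2.2.

Let $k>0$ and $\eta=k/n$. Take $\tau\ge0$, and take $a\in(0,1]$ with $a\ge A_f$. Choose $m\in\{2,4,\dots\}$ with

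$$\frac{e^{\tau/2}}{\eta a}\le m<\frac{2e^{\tau/2}}{\eta a}.$$

Then $\max\{A_f,1/m\}\le a$, and for every $s>0$,

$$\frac as+\frac1m\le\frac as\big(1+\eta se^{-\tau/2}\big)\le\frac as\,e^\eta\max\{1,se^{-\tau/2}\}.$$

With $y_i=\log[p_f(U_i)/p_*(U_i)]$, the first term on the right of $(\dagger)$ is therefore at most

$$2n\log a-\sum_iy_i+2k+\sum_i(y_i-\tau)_+.$$

The last term is at most $k\tau-2k\log a+2k\log(2n/k)$. Since $\Gamma_m\ge-Z$ for all $m$ simultaneously,

$$2(n-k)\log\frac1a\le-\sum_iy_i+\Big[k\tau+\sum_i(y_i-\tau)_+\Big]+C(f)+2k\log\frac{2en}k+Z.$$

Minimize over $\tau$ using (1), and let $a$ decrease to $A_f$. This proves (2).

Next we replace the unknown $p_*$ inside $T_k$. Let

$$W=\sum_i\Big(\log\frac{p_0(U_i)}{p_*(U_i)}-\log n\Big)_+.$$

Then $Ee^W\le(1+1/n)^n\le e$, so $EW\le1$. Subadditivity, followed by (1) with $\tau=\log n$, gives for all $k$ and $f$

$$T_k(\log p_f/p_*)\le T_k(f)+k\log n+W.\tag{3}$$

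Define the pointwise redundancy

$$r_n(f)=\log\frac{p_*(\underline U)}{p_f(\underline U)}+T_{k_f}(f)+pen(f),$$

which is $+\infty$ if $p_f(\underline U)=0$. By (2) and (3),

$$(n-k_f)\,d(f^*,f)\le r_n(f)+Z+W\quad\text{for all }f.\tag{4}$$

Evaluate this at $\hat f$, use $r_n(\hat f)\le r_n(f)$ for a fixed $f$, and take expectations. When all degrees are zero, (3) is not needed and $W$ does not appear. ∎

**Corollary 3.2.** *Under the same conditions, with probability at least $1-e^{(1-t)/3}$, every $f$ satisfies $(n-k_f)\,d(f^*,f)\le r_n(f)+t$.*

**Proof of Corollary 3.2.** Hölder's inequality gives $Ee^{(Z+W)/3}\le(Ee^{Z/2})^{2/3}(Ee^W)^{1/3}\le e^{1/3}$. Apply Markov's inequality in (4). ∎

**Remarks.** Degree zero returns Theorem 2.1 with its constants intact. The BHLL statement for dependent data is included too, by regarding the whole sample as one observation.

The factor $n-k$ resembles the one in sample compression bounds (Littlestone and Warmuth 1986). Here the fit need not be a function of $k$ observations.

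## 4. VALIDITY OF DELETION IN FAMILIES OF FINITE DIMENSION

Let $v\ge1$ be an integer and $c\ge1$. Say that $\mathcal F$ has *dimension $v$ with constant $c$* if, for any $N\ge v$ pairs $(u_l,t_l)$, the vector $(1\{p_f(u_l)>t_l\})_{l\le N}$ takes at most $(cN/v)^v$ values as $f$ varies.

If the subgraphs of the densities have VC dimension $v$, that is, if the family has pseudo-dimension $v$, this holds with $c=e$ by the lemma of Sauer (1972).

It also holds, for some $c$, if $p_\theta(u)$ is given for $\theta$ in a subset of $\mathbb R^v$ by a finite formula using arithmetic, exponentials, logarithms and inequalities. Indeed, the real exponential field is o-minimal (Wilkie 1996). In an o-minimal structure, a definable family of sets with $v$ parameters cuts out $O(N^v)$ subsets of any $N$ points (Aschenbrenner et al. 2016, Theorem 1.1).

Assume $n>2v$. We construct the cover by rounding on a logarithmic scale.

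**Lemma 4.1.** *For each $0<\epsilon\le1$, a family of dimension $v$ with constant $c$ has a data-dependent cover of degree $v+\epsilon$ and complexity*

$$C_\epsilon=6v\log(n/\epsilon)+2v\log c+11v.$$

**Proof of Lemma 4.1.** Let $\eta=v/n$, $m=2^j$ and $\rho=\log(m/\eta)$, so that $\rho\ge(j+1)\log2$. Put $J=\lceil2\rho/\eta\rceil\le3\rho/\eta$ and $\beta_l=e^{-\rho+l\eta}$ for $0\le l\le J$. Then $\beta_0=\eta/m$ and $\beta_J\ge m/\eta$.

Let $\tilde s_f(u)$ be the least $\beta_l$ with $\beta_l\ge s_f(u)$, or $\beta_J$ if there is none. Let $\mathcal S_m$ be the set of restrictions of the functions $\tilde s_f$ to the $nm$ points. A restriction is determined by the $nmJ$ comparisons $p_f(u)>\beta_l^2p_*(u)$, with $l<J$ and $u$ among these points. So there are at most $(3cm\rho/\eta^2)^v$ restrictions, and the codelengths

$$L_m=v\log(3cm\rho/\eta^2)+\log[j(j+1)]$$

satisfy the hypothesis of Lemma 2.2.

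To bound the distortion, write $a=\max\{A_f,1/m\}\le1$. The rounding gives

$$E\tilde s_f(U)\le e^\eta A_f+\frac\eta m\le e^{2\eta}a,\qquad\frac1{\tilde s_f}\le\frac1{s_f}+\frac\eta m.$$

Hence the group averages of $s=\tilde s_f$ satisfy

$$\frac{E'\bar s_i}{\tilde s_f(U_i)}\le e^{2\eta}\Big(\frac a{s_f(U_i)}+\frac\eta m\Big)+\frac1m\le e^{3\eta}\Big(\frac a{s_f(U_i)}+\frac1m\Big).$$

By Jensen's inequality, $E'\Delta_m(\tilde s_f)$ exceeds the first term on the right of $(\dagger)$ by at most $6n\eta=6v$.

To bound the codelength, use $j(j+1)\le3\rho^2$ and

$$(v+2)\log\rho\le\epsilon\rho+(v+2)\log\frac{v+2}{e\epsilon}.$$

Since $v+2\le2v+1\le3v$, these give

$$L_m-(v+\epsilon)\log m\le v\log c+2v\log3+3v\log\frac nv+3v\log\frac{3v}{e\epsilon}\le v\log c+3v\log\frac n\epsilon+\frac{5v}2.$$

Doubling and adding $6v$ yields $(\dagger)$ with complexity $C_\epsilon$. ∎

Theorem 3.1 now covers deletion of slightly more than $v$ factors. A second use of (2) reaches $v$ itself.

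Put $R=31v\log(cn)$. For $1/n\le\epsilon\le1$ and $k=v+\epsilon$, we have $2k\log(2en/k)\le4v\log(en)$. As $\log n\ge1$, it follows that $C_\epsilon+2k\log(2en/k)\le R$.

Let $y_i=\log[p_f(U_i)/p_*(U_i)]$, and let $y^\sharp$ be the positive part of the $(v+1)$st largest $y_i$. With $\epsilon=1/n$, inequality (2) gives

$$(n-v-1)\,d(f^*,f)\le-\sum_iy_i+T_v(y)+\frac{y^\sharp}n+R+Z.$$

To bound $y^\sharp$, consider the densities $(p_f+p_*)/2$. They also form a family of dimension $v$ with constant $c$, and their log ratios to $p_*$ satisfy $y_i'\ge(y_i)_+-\log2$. By the first form of (1),

$$\sum_iy_i'-T_{v+1/2}(y')=\min_w\sum_i(1-w_i)y_i'\ge\frac{y^\sharp}2-n\log2.$$

Apply (2) to this family with $\epsilon=1/2$, and drop its nonnegative left side. We get $y^\sharp\le2n\log2+2R+2Z'$ for all $f$, where $EZ'\le0$.

Set $Y=Z+2Z'/n$. Since $n\ge3$, we conclude that almost surely, for all $f$,

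$$(n-v-1)\,d(f^*,f)\le\log\frac{p_*(\underline U)}{p_f(\underline U)}+T_v\Big(\log\frac{p_f}{p_*}\Big)+54\,v\log(cn)+Y,\tag{5}$$

with $EY\le0$. Now apply (3), use $T_v(f)\le T_k(f)$ for $k\ge v$, and take expectations as in Theorem 3.1. We have proved the following.

**Theorem 4.2.** *Let $\mathcal F$ have dimension $v$ with constant $c$, let $n>2v$, and let $v\le k<n$. For every target density, a minimizer $\hat f$ of $\log1/p_f(\underline U)+T_k(f)$ satisfies*

$$Ed(f^*,\hat f)\le\frac n{n-v-1}\,\inf_{f\in\mathcal F}\Big\{D(f^*,f)+\frac{ET_k(f)+56\,v\log(cn)}n\Big\}.$$

**Remarks.** Only the approximating density enters $ET_k(f)$. Suppose $E(p_f/p_0)^\alpha\le M$ for some $\alpha>0$ and $M\ge1$. Taking $\tau=\alpha^{-1}\log(nM)$ in (1), and using $x_+\le e^{\alpha x}/\alpha$, gives

$$ET_k(f)\le\frac{k\log(nM)+1}\alpha.$$

For example, take mixtures of $K$ normal densities on the line, with unrestricted means, variances and weights, and let $p_0$ be Cauchy. Deleting $3K-1$ factors gives risk $O((\log n)/n)$ at every member of the family.

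For selection among families of dimensions $v_j<n/2$ with prior weights $\pi_j$, combine their covers. Theorem 3.1 then applies with degrees $v_j+1$ and penalties $27v_j\log(c_jn)+2\log(1/\pi_j)$.

Inequality (5) also bears on the ordinary maximum likelihood estimator. If $p_f\le F$ for all $f$, that estimator satisfies

$$(n-v-1)\,Ed(f^*,\hat f)\le n\inf_fD(f^*,f)+ET_v(\log F/p_*)+54\,v\log(cn).$$

By (1), the middle term is $o(n)$ whenever $E\log_+(F/p_*)<\infty$. This is a finite-sample counterpart of the consistency theorem of Wald (1949), with finite dimension in place of compactness and continuity.

We now show that the threshold $k=v$ is exact. On the $v$ lines $\{1,\dots,v\}\times\mathbb R$, consider

$$p_\theta(j,x)=\frac{\phi(x-\theta_j)}v,\qquad\phi(x)=\frac{e^{-|x|}}{2\sqrt{\pi|x|}},\qquad\phi(0)=0,\qquad\theta\in\mathbb R^v.$$

Let the target be any $p_{\theta^*}$. With probability at least $1-ve^{-n/v}$, every line receives an observation. On that event, let $\xi_j$ be the location of the first observation on line $j$.

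**Theorem 4.3.** *This family has dimension $v$ with constant $7$. Let $0\le k<v$, and let $pen:\mathbb R^v\to\mathbb R$ be any Borel function. Almost surely on the above event,*

$$\log\frac1{p_\theta(\underline U)}+T_k(\theta)+pen(\theta)$$

*is unbounded below on every neighborhood of $\xi$.*

**Proof of Theorem 4.3.** The outcome of a comparison $p_\theta(j,x)>t$ is a step function of $\theta_j$ with at most three breakpoints. If $N_j$ of the $N$ comparisons concern line $j$, the number of patterns is at most $\prod_j(6N_j+1)\le(7N/v)^v$.

The sets $B_M=\{\theta:pen(\theta)\le M\}$, $M=1,2,\dots$, cover $\mathbb R^v$, and $\xi$ has a Lebesgue density. So almost surely $\xi$ is a density point of some $B_M$. We may then let $\theta\to\xi$ within $B_M$, with no coordinate equal to an observed location.

The observed locations are almost surely distinct. Hence exactly $v$ of the numbers $y_i=\log[p_\theta(U_i)/p_0(U_i)]$ tend to $+\infty$, and the rest have finite limits. Eventually $\sum_iy_i-T_k(y)$ is at least $v-k$ times the smallest of the $v$ diverging terms, plus a bounded quantity. It therefore tends to $+\infty$, while the penalty stays at most $M$. ∎

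The distribution of $\xi$ does not concentrate as $n$ grows. So for $k<v$ there are inconsistent fits with arbitrarily negative redundancy, and no inequality such as (4) can hold. In particular, no real-valued Borel penalty satisfies $(*)$ for this family.

For $k=v$, Theorem 4.2 gives risk $O((\log n)/n)$, on taking $p_0(j,x)=e^{-|x|}/(2v)$ and $\alpha=1/2$. The family has covers of degree arbitrarily close to $v$. Thus the number of deletions in Theorem 3.1 cannot be reduced by any fixed positive amount.

## 5. REFINED RESOLVABILITY FOR THE $\ell_1$ PENALTY

When the log density is a linear combination of bounded terms, the $\ell_1$ penalty makes deletion unnecessary. Let $\mathcal H$ be a dictionary with $|h|\le1$ that is closed under sign change. For finitely supported $\theta$, let $f_\theta=\sum_h\theta_hh$, and let $p_\theta$ be proportional to $p_0e^{f_\theta}$.

Assume there are $b\ge2$ and $\kappa\ge1$ with the following property.

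**(P)** For every probability measure $\mu$, any list of $N\ge2$ members of $\mathcal H$ has two entries within distance $bN^{-1/\kappa}$ in $L_2(\mu)$.

By the law of large numbers it suffices to check empirical measures.

Step sigmoids on $\mathbb R^q$, equal to $1$ on a half-space and $-1$ off it, satisfy (P) with $b=4e$ and $\kappa=2(q+1)$. Indeed, half-spaces have VC dimension $v=q+1$. By Haussler (1995), at most $e(v+1)(2e/\varepsilon)^v\le(4e^2/\varepsilon)^v$ of them can have pairwise symmetric differences of $\mu$-measure at least $\varepsilon$.

BHLL obtain the rate exponent $\frac12+\frac1{2\kappa+2}$ from $L_\infty$ covers of metric dimension $\kappa$, which step sigmoids do not have. For VC dictionaries, Dudík, Phillips and Schapire (2007) obtain the exponent $\frac12$ in Kullback-Leibler loss. We derive the larger exponent from (P) alone, in squared Hellinger loss.

Let $n\ge2$ and put

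$$\Lambda=\kappa\log(bn),\qquad K_0=\max\big\{3,\ (b^2n/\Lambda)^{\kappa/(2\kappa+2)}\big\}.$$

Note that $\Lambda\ge\log(2n)\ge\log4$. By (P), in any $L_2(\mu)$ a maximal subset of $\mathcal H$ with pairwise distances above $1/n$ is a $1/n$-net with at most $e^\Lambda$ members.

*Cells of the dictionary.* Partition $\mathcal H$ into at most $e^\Lambda$ cells of $L_2(P_*)$ diameter at most $2/n$. Let $\Omega$ be the supremum of $\sum_i|h-h'|(U_i)$ over pairs in a common cell.

We bound $\Omega$ by Lemma 2.2 with $m=2$. Take a $1/n$-net for the empirical measure of the $2n$ points. Let $\mathcal S_2$ consist of the functions $1+|\tilde h-\tilde h'|$ with $\tilde h,\tilde h'$ in the net, each with codelength $2\Lambda$. For $x,y\in[0,2]$,

$$\log\frac{2+2x}{2+x+y}\ge\log\frac{1+x}{1+x/2}-\log(1+y/2)\ge\frac x5-\frac y2,$$

because $\log[(1+x)/(1+x/2)]$ is concave and $\log(3/2)>2/5$.

Passing from $g=|h-h'|$ to its counterpart $\tilde g$ from the net changes the values at the $2n$ points by at most $4$ in total. Thus

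$$-\tfrac12\Delta_2(1+\tilde g)\ge\tfrac15\sum_ig(U_i)-\tfrac12\sum_ig(U_{i2})-2.$$

For a pair in a common cell, $E'\sum_ig(U_{i2})\le2$. The lemma gives $\Omega\le5(Z_1/2+2\Lambda+3)$, where $Ee^{Z_1/2}\le1$. Hence $\Omega\le26\Lambda$ on the event $G=\{Z_1\le2\log n\}$, which has probability at least $1-1/n$.

*Reducing the number of terms.* For bounded $g$, let

$$I(g)=\int(p_0p_*)^{1/2}e^{g/2},\qquad\Psi(g)=2n\log I(g)-\sum_ig(U_i).$$

Let $\mu_g$ be the probability measure with density $(p_0p_*)^{1/2}e^{g/2}/I(g)$. The density proportional to $p_0e^g$ has discrepancy $\Psi(g)+\log[p_*(\underline U)/p_0(\underline U)]$.

Fix $\theta$. Put $V=\|\theta\|_1$ and $K=\lceil K_0(V+1)\rceil\ge\max\{3,2V\}$. We merge nearby terms at random, two at a time. This is the pivotal sampling step of Deville and Tillé (1998), used in the spirit of Matoušek, Welzl and Wernisch (1993) and Makovoz (1996).

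Suppose $g=\sum_{l=1}^Nw_lh_l$, with $N>K$ positive weights of sum $V$. At least $N/2$ weights are at most $2V/N$. Among those terms, (P) provides two, $wh$ and $w'h'$, with $\|h-h'\|_{L_2(\mu_g)}\le b(2/N)^{1/\kappa}$. Replace their sum by $(w+w')h$ with probability $w/(w+w')$, and otherwise by $(w+w')h'$.

The resulting change $\zeta$ in $g$ has pointwise mean zero and variance $ww'(h-h')^2$. Also $|\zeta|\le4V/N\le2$. By Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$, the mean increase in $\Psi$ is at most

$$2n\cdot\tfrac14ww'\,\|h-h'\|^2_{L_2(\mu_g)}\le8b^2nV^2N^{-2-2/\kappa}.$$

Choose an outcome that does no worse, and repeat with the new $\mu_g$. Starting from $f_\theta$, we reach at most $K$ terms with a total increase of at most $8b^2nV^2K^{-1-2/\kappa}$.

Finally, round the weights down to multiples of $1/n$. This moves the function uniformly by at most $K/n$, so it raises $\Psi$ by at most $2K$.

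*Coding the result.* The *type* of a sum consists of its number $K$ of terms, its weights, and the cells of its terms. We allow weights that are nonnegative multiples of $1/n$ with sum at most $K/2$, padding with zero weights as needed. The number of types with $K$ terms is at most

$$\binom{\lfloor nK/2\rfloor+K}{K}e^{K\Lambda}\le(en)^Ke^{K\Lambda}\le2^{-K}e^{3K\Lambda}.$$

So the codelengths $3K\Lambda$ satisfy Kraft's inequality.

Represent each type by a sum $\tilde g$ of that type for which $2n\log I(\tilde g)$ is within $1$ of its infimum over the type. This choice does not involve the data. Every $g$ of the same type, with total weight at most $V$, satisfies $\Psi(\tilde g)\le\Psi(g)+1+V\Omega$.

Thus $(\dagger)$ holds with degree zero and

$$C(f_\theta)=6K\Lambda+2K+1+8b^2nV^2K^{-1-2/\kappa}+V\Omega.$$

The first three terms total at most $8K\Lambda\le8\Lambda K_0V+11\Lambda K_0$. The fourth is at most $8b^2nVK_0^{-1-2/\kappa}\le8\Lambda K_0V$. On $G$, the fifth is at most $9\Lambda K_0V$.

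Let $\hat f$ be the $\ell_1$ penalized estimator with multiplier $\lambda\ge25\Lambda K_0$. On $G$, inequality (2) gives, for every fixed $\theta$,

$$nH^2(f^*,\hat f)\le\log\frac{p_*(\underline U)}{p_\theta(\underline U)}+\lambda\|\theta\|_1+11\Lambda K_0+Z.$$

Since $\log_+x\le x/e$, the expectation over $G$ of the first term on the right is at most $nD(f^*,f_\theta)+1/e$, and that of $Z$ is at most $2/e$. Since $H^2\le2$, the complement of $G$ contributes at most $2$. As $2+3/e\le\Lambda K_0$, we arrive at the following.

**Theorem 5.1.** *Assume (P), and let $\hat f=f_{\hat\theta}$ minimize $\log1/p_\theta(\underline U)+\lambda\|\theta\|_1$ with $\lambda\ge25\Lambda K_0$. For every target density and every $n\ge2$,*

$$EH^2(f^*,\hat f)\le\inf_\theta\Big\{D(f^*,f_\theta)+\frac{\lambda\|\theta\|_1}n\Big\}+\frac{12\Lambda K_0}n.$$

*Once $K_0>3$, the rate is*

$$\frac{\Lambda K_0}n=b^{\kappa/(\kappa+1)}\Big[\frac{\kappa\log(bn)}n\Big]^{\frac12+\frac1{2\kappa+2}}.$$

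The multiplier depends on neither the target nor a bound on $\|\theta\|_1$.

## 6. A NOTE ON COMPUTATION

By (1), minimizing $\log1/p_f(\underline U)+T_k(f)$ amounts to maximizing

$$\sum_{i=1}^n\min\Big\{\log\frac{p_f(U_i)}{p_0(U_i)},\ \tau\Big\}-k\tau$$

over $f$ and one further scalar $\tau\ge0$. If each $\log p_f(U_i)$ is concave in the parameters, this objective is jointly concave.

Exact minimizers are not required anywhere above, since (2), (4) and (5) hold for all $f$ at once. A fit within $\delta$ of the infimum of the criterion obeys the same bounds with $\delta$ added to $nD(f^*,f)$. Moreover, (3) and (5) show that in a family of dimension $v$ the criterion with $k\ge v$ is almost surely bounded below, so such fits exist even when the likelihood is unbounded.
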